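\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\bt}{\bm\theta}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\sIn}{s_{\rm in}}
\newcommand{\sOut}{s_{\rm out}}

\begin{document}

\title{Convergence and Client Lock-In of Finite-Horizon Scheduling in Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless federated learning (FL) systems often choose the participating clients and the number of local epochs by minimizing a bound on the loss after the current round. When such a scheduler keeps selecting the same clients, the natural suspects are a loose bound and badly estimated parameters. We ask what happens when both are removed, so that the scheduler plans $H$ rounds at a time and minimizes the true global loss. Consider $U\ge3$ clients with arbitrary dataset sizes, $C$ channels, at most $K$ local epochs, a fixed cap on the learning rate, and nonnegative convex smooth Lipschitz losses. We prove that the loss converges to its minimum on every instance if and only if $C=U$, or $C=U-1$ and $K=H=1$. In every other case there is an instance of dimension at most six on which the scheduler selects the same one or two clients forever and removes only an arbitrarily small fraction of the excess loss. For $H=1$ and $C\le U-2$, a cap proportional to $n^{-a}$, $0\le a\le1$, restores convergence exactly when $a\ge1/2$. Even round robin can fail if its learning rate is optimized in every round.
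\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that stay with their owners~\cite{fedavg}. In a wireless network only a few clients can upload in each round, and a deadline limits the number of local epochs. When the data are heterogeneous, the choice of clients affects both the speed of training and the model that is eventually reached.

Much research makes these choices by optimizing a prediction of the loss. The work in \cite{wang} adapted the number of local updates using a bound based on gradient divergence. Han \emph{et al.}~\cite{han} wrote the final loss as a sum of per-round changes, bounded each change through the dataset sizes and divergences, and optimized clients, channels, powers and epochs round by round. They observed that a direct estimate of the divergences makes their scheduler select a fixed group of clients in all rounds, and they modified the estimator in response. The work in \cite{folb} selected clients to improve a bound on the next loss decrease. The method of \cite{merit} chose aggregation weights by minimizing the next loss itself, with guarantees on the gradient norm and, under the Polyak--\L ojasiewicz condition, on the loss.

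Other studies found drawbacks of greedy choices. Learning rates tuned over a short horizon can make training slow, as shown on noisy quadratics in \cite{wu}. Greedy task orderings in continual regression can fail in a single pass, but converge when tasks may repeat~\cite{tsipory}. With exact line search, the iterates of descent methods on smooth convex functions need not converge~\cite{bolte}. None of these works decides whether a scheduler that minimizes the true loss reaches the minimum \emph{value} of a fixed convex problem when it is given unlimited time.

In this paper we ask whether the lock-in seen in \cite{han} can survive perfect information, and how many channels, or how much lookahead, it takes to exclude it. To our knowledge this question has not been studied. The contributions are as follows.
\begin{itemize}
\item We determine exactly which numbers of channels, local epochs and planned rounds guarantee convergence, for every dataset size vector with $U\ge3$. With fewer channels than clients, no horizon $H\ge2$ is safe. With one channel missing, single-epoch planning of one round converges, and allowing a second epoch or a second planned round destroys the guarantee.
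\item We show that capping the learning rate at order $n^{-1/2}$ always restores convergence. For per-round scheduling with at least two channels missing, no smaller exponent does.
\item We show that fair participation is not a cure. Round robin and random scheduling can fail when the learning rate is chosen by exact line search on the global loss.
\end{itemize}

Two ingredients have classical sources. The gradient of a convex function can tend to zero along a sequence that is not minimizing, as for $x^2/y$; see \cite{auslender}, and \cite{todd} for descent methods with unbounded level sets. Limiting the step sizes of a greedy method so that its iterates grow slowly is the idea of \cite{zhangyu} for boosting. Here the bad sequence has to be produced by the clients' own gradient steps, and it has to beat every other admissible plan.

Section II formulates the problem and Section III states the results. Section IV constructs the instances, and Section V concludes. The proofs are in the Appendix.

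\section{System Model and Problem Formulation}
There are $U$ clients. Client $i$ has $D_i>0$ samples, weight $w_i=D_i/\sum_jD_j$ and local loss $F_i$. The global loss is $F=\sum_iw_iF_i$. For a set $\cS$ of clients, let $w_\cS=\sum_{i\in\cS}w_i$.

\subsection{Local Training and Model Aggregation}
A communication round is described by an \emph{action} $(\cS,\tau,\eta)$. Each client in $\cS$ performs $\tau$ epochs of batch gradient descent with learning rate $\eta$, starting from the global model $\bt$. As in \cite{han}, the server then forms
\begin{equation}
\bt^+=\sum_{i\in\cS}\frac{w_i}{w_\cS}\,(\mathrm{Id}-\eta\nabla F_i)^{\tau}(\bt).
\end{equation}

\subsection{Resource Constraints}
Rounds are grouped into \emph{frames} of $H\ge1$ rounds, and $\bt^n$ is the model after frame $n$. A \emph{plan} for frame $n$ is a list of $H$ actions, each satisfying
\begin{equation}
1\le|\cS|\le C,\qquad 1\le\tau\le K,\qquad 0\le\eta\le\bar\eta_n:=\bar\eta\,n^{-a}.
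\label{eq:limits}
\end{equation}
Here $C\le U$ is the number of channels and $K$ is the number of epochs that the deadline permits. The cap on the learning rate has parameters $0<\bar\eta\le1/\beta$ and $0\le a\le1$, where $\beta$ is the smoothness constant below. A round with $\eta=0$ is idle.

\subsection{Problem Formulation}
The aim is to minimize the limit of $F(\bt^n)$. The \emph{exact scheduler} solves, in each frame,
\begin{equation}
\textbf{P1:}\quad\min_{\text{plans satisfying \eqref{eq:limits}}}\ F(\bt^n)-F(\bt^{n-1}).
\end{equation}
The minimum exists by compactness. A \emph{run} is a sequence of models produced by solutions of \textbf{P1}, with ties broken arbitrarily.

For $H=1$, \textbf{P1} is an ideal form of the per-round problem of \cite{han}. The true loss replaces its estimated bound, the energy terms are dropped, and the scheduler may also lower the learning rate.

\section{Convergence Analysis}
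\subsection{Definitions and Assumptions}
Fix positive constants $\rho,\beta,\delta_1,\dots,\delta_U$. The first two assumptions collect those of \cite{han}.

\begin{assumption}
Each $F_i$ is convex, $\rho$-Lipschitz and $\beta$-smooth.
\end{assumption}
\begin{assumption}
$\|\nabla F_i(\bt)-\nabla F(\bt)\|\le\delta_i$ for all $i$ and $\bt$.
\end{assumption}
\begin{assumption}
Each $F_i$ is nonnegative, and $F$ has a minimizer $\bt^*$.
\end{assumption}

An \emph{instance} consists of such losses on a Euclidean space and an initial model $\bt^0$. The excess loss is $\Delta_n=F(\bt^n)-F(\bt^*)$.

\begin{definition}
The exact scheduler is \emph{consistent} if $\Delta_n\to0$ for every run on every instance.
\end{definition}

\begin{definition}
It \emph{locks in} on a set $\cL$ of clients if, for all $\epsilon\in(0,1)$ and $B>0$, there is an instance of dimension at most six with $\|\bt^0-\bt^*\|\le B$ on which every run has two properties:
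\begin{enumerate}
\item every action in frame $n$ has $\cS\subseteq\cL$, $\tau=K$ and $\eta=\bar\eta_n$, for all $n$;
\item $\Delta_n\ge(1-\epsilon)\Delta_0>0$ for all $n$.
\end{enumerate}
\end{definition}

A single instance must work for all $n$. Since the chosen rate always equals the cap, the same runs occur when the learning rate is prescribed, as in \cite{han}, and only clients and epochs are optimized.

\subsection{Main Results}
All results hold for every weight vector and all positive $\rho,\beta,\delta_i$.

\begin{theorem}\label{th:channels}
Let $U\ge3$ and $a=0$. The exact scheduler is consistent if
\begin{equation}
C=U,\qquad\text{or}\qquad C=U-1\ \text{ and }\ K=H=1.
\end{equation}
In every other case it locks in on a set of at most two clients.
\end{theorem}
\begin{IEEEproof}See Appendices \ref{app:conv} and \ref{app:lock}.\end{IEEEproof}

The setting simulated in \cite{han}, with ten clients and three channels, falls in the second case for every $K$ and $H$. The positive case $C=U-1$ holds because the complement of the last scheduled set can retrace part of the last step while adding a step along $-\nabla F$.

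\begin{theorem}\label{th:decay}
If $1/2\le a\le1$, the exact scheduler is consistent for all $C$, $K$ and $H$. If $0\le a<1/2$, $H=1$ and $C\le U-2$, it locks in on a single client.
\end{theorem}
\begin{IEEEproof}See Appendices \ref{app:conv} and \ref{app:lock}.\end{IEEEproof}

The instances are not hard in themselves. Let $H=1$, draw one client per round with probabilities $w_i$, and run one epoch at preset rates $\eta_n$. The standard stochastic gradient bound~\cite{nemirovski} gives
\[
\min_{0\le n<N}\mathbb E\,\Delta_n\le\frac{B^2+\rho^2\sum_{n\le N}\eta_n^2}{2\sum_{n\le N}\eta_n}.
\]
For $\eta_n=\bar\eta_n$ and $0<a<1/2$, this is $O(N^{-a})$. So blind selection succeeds with the very learning rates at which exact selection fails.

We next let an outside rule, such as a fairness rule or an energy queue, choose the clients and epochs.

\begin{theorem}\label{th:fair}
Let $a=0$ and $H=1$, and let $\cL$ be nonempty with $|\cL|+C<U$. For all $J\ge1$, $\epsilon\in(0,1)$ and $B>0$ there is an instance in $\mathbb R^4$ with $\|\bt^0-\bt^*\|\le B$ and the following property. Let $(\cS_n,\tau_n)$ be chosen in any way that obeys \eqref{eq:limits} and
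\begin{equation}
\#\{j\le n:\cS_j\subseteq\cL\}\ge n/J-J\quad\text{for all }n.
\label{eq:freq}
\end{equation}
Let each $\eta_n\in[0,\bar\eta]$ minimize $F(\bt^n)$. Then $\Delta_n\ge(1-\epsilon)\Delta_0>0$ for all $n$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:fair}.\end{IEEEproof}

Suppose $U>2C$ and $\cL=\{1,\dots,C\}$. Round robin started at $\cL$ satisfies \eqref{eq:freq} with $J=U$. By the strong law of large numbers, independent uniform sets of size $C$ satisfy it with probability tending to one as $J\to\infty$.

The proof of the positive results also locates the failure.

\begin{corollary}\label{co:bounded}
Every bounded run of the exact scheduler has $\Delta_n\to0$. In particular, every run does if the set of minimizers of $F$ is bounded.
\end{corollary}
\begin{IEEEproof}See Appendix \ref{app:conv}.\end{IEEEproof}

The bound of \cite{han} contains a constant $B_1$, the largest distance from its auxiliary iterates to $\bt^*$. It is infinite on a locked run. On the runs constructed below $\nabla F(\bt^n)\to0$, so guarantees on the gradient norm do not detect the failure.

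\section{Construction of the Instances}
\subsection{Instance Decomposition}
Multiplying the losses by a constant and dividing the rates by it changes no run. We may therefore take $\beta=2$, so that $\bar\eta\le1/2$.

Replacing $F_i(\bt)$ by $\lambda^2F_i(\bt/\lambda)$ and $\bt^0$ by $\lambda\bt^0$ preserves smoothness, optimal plans and the ratios $\Delta_n/\Delta_0$. It multiplies gradients and distances by $\lambda$. Hence any Lipschitz instance meets the bounds $\rho$, $\delta_i$ and $B$ after scaling, and we ignore these bounds from now on.

Write $\bt=(x,y,p,\bm z)$ and $\omega=w_\cL\in(0,1)$. The losses are
\begin{equation}
F_i(\bt)=\begin{cases}\kappa\,\Phi(x,y,p)+Q_i(\bm z),&i\in\cL,\\ \kappa\,\Psi(x,y,p)+Q_i(\bm z),&i\notin\cL.\end{cases}
\label{eq:inst}
\end{equation}
Under a given plan, the blocks $(x,y,p)$ and $\bm z$ evolve independently. In the first block, the clients in $\cL$ move the model almost along a level curve of the other clients' loss, with summable gains. In the second block, any use of the other clients incurs a penalty. For a plan $(\cS_j,\tau_j,\eta_j)_{j\le H}$, put
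\[
\sIn=\sum_{j:\,\cS_j\subseteq\cL}\tau_j\eta_j,\qquad \sOut=\sum_{j:\,\cS_j\not\subseteq\cL}\eta_j .
\]
A superscript $+$ denotes a value at the end of the plan.

\subsection{The Penalty Block}
\begin{lemma}\label{le:penalty}
Let $U\ge3$, and suppose that one of the following holds:
\begin{itemize}
\item[(I)] $H=1$, and $\cL$ is nonempty with $|\cL|+C<U$;
\item[(II)] $H=1$, $K\ge2$, $C=U-1$ and $\cL=\{1,2\}$;
\item[(III)] $H\ge2$, $C\le U-1$ and $\cL=\{1,2\}$.
\end{itemize}
There are nonnegative convex Lipschitz $2$-smooth functions $Q_i$, on $\mathbb R$ in cases (I) and (II) and on $\mathbb R^3$ in case (III), such that $Q=\sum_iw_iQ_i$ has the unique minimizer $\bm0$. Plans with rates at most $\bar\eta$ that start from $\bm z=\bm0$ have two properties.
\begin{itemize}
\item[(a)] Some plan with $\cS_j\subseteq\cL$, $\tau_j=K$ and $\eta_j=\bar\eta$ for all $j$ ends at $\bm0$. In case (I) this holds for every smaller rate as well.
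\item[(b)] There are $c>0$ and $k\ge2$ such that every plan satisfies $Q(\bm z^+)-Q(\bm0)\ge c\,\sOut^k$. In cases (I) and (II), $k=2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:penalty}.\end{IEEEproof}

\subsection{The Drift Block}
Suppose $a<1/k$. Choose $\gamma\in(0,1/2)$ and an even integer $q\ge2$ so that $\alpha=\gamma(1-1/q)$ satisfies
\begin{equation}
\frac{2\alpha k}{k-1}+2\gamma-2>\frac a{1-a}.
\label{eq:exp}
\end{equation}
This is possible because the left side tends to $1/(k-1)$ as $\gamma\to1/2$ and $q\to\infty$. For $k=2$ and $a=0$, one can take $q=4$, $\gamma=4/9$ and $\alpha=1/3$.

Since $k\ge2$, \eqref{eq:exp} implies $4\alpha+2\gamma>2$, and hence $\gamma>1/3$. Fix $\nu$ with
\begin{equation}
2-4\alpha<\nu<2\gamma.
\label{eq:nu}
\end{equation}
For $\lambda\in\{\alpha,\gamma\}$ let $v_\lambda(s)=\lambda\max\{s,1\}^{1-1/\lambda}$, and define
\begin{equation}
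\phi(x,y)=\int_x^\infty v_\alpha(s)\,ds+\int_y^\infty v_\gamma(s)\,ds,\qquad
\psi(x,y)=(1+x^q+y^q)^{1/q}-y .
\end{equation}
The integrals are finite because $\alpha,\gamma<1/2$. Both functions are nonnegative, convex, Lipschitz and smooth. For $\psi$, note that the first term is the $\ell_q$ norm of $(1,x,y)$, whose Hessian in $(x,y)$ is at most $(q-1)I$. The curve $(t^\alpha,t^\gamma)$, $t\ge1$, is a gradient flow line of $\phi$, and $\psi\to1/q$ along it.

The coordinate $p$ serves only to give $F$ a minimizer. Let $h=(1-\omega)/(8q)$ and $m(s)=\int_0^s\min\{1,\max\{0,r/h\}\}\,dr$. Set
\begin{equation}
\Phi=\phi+m\big((1-\omega)p-\phi\big),\qquad
\Psi=\psi+m\Big(\frac1{2q}-\omega p-\psi\Big).
\end{equation}
The map $(A,A')\mapsto A+m(A'-A)$ is convex and nondecreasing in both arguments, and its value lies between $A$ and $\max\{A,A'\}$. Thus $\Phi$ and $\Psi$ are nonnegative, convex, Lipschitz and smooth. Choose $\kappa\in(0,1]$ so that $\kappa\Phi$ and $\kappa\Psi$ are $2$-smooth.

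Take $x^*$ large, and then $y^*$ large, so that $\phi,\psi\le h$ at $(x^*,y^*)$. At $\bt^*=(x^*,y^*,1/(4q),\bm0)$ both arguments of $m$ are at least $h$. There $\nabla\Phi=(0,0,1-\omega)$ and $\nabla\Psi=(0,0,-\omega)$, so $\nabla F(\bt^*)=\bm0$. Hence $\bt^*$ is a minimizer, and
\begin{equation}
F(\bt^*)\le\frac{\kappa(1-\omega)}{2q}+Q(\bm0).
\label{eq:opt}
\end{equation}

For $x,y\ge1$ we use the coordinates $u=x^{1/\alpha}$ and $t=y^{1/\gamma}$. Given a large number $t_0$, call a model \emph{on track} if
\[
p=0,\qquad t\ge t_0,\qquad |u-t|\le t^\nu .
\]
The initial model is $\bt^0=(t_0^\alpha,t_0^\gamma,0,\bm0)$. Put
\[
G=\kappa\big(\omega\phi+(1-\omega)\psi\big),\qquad \mu=\kappa^2\omega\gamma^2\,t^{2\gamma-2}.
\]
From now on, $c>0$ and the constants in $O(\cdot)$ may depend on the fixed parameters, but not on $t_0$, the frame or the plan. The terms $o(1)$ tend to zero as $t\to\infty$, with the same uniformity.

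\begin{lemma}\label{le:drift}
Let $t_0$ be large enough. On track, $F=G+Q$ and $G=\kappa(1-\omega)/q+o(1)$. Every plan that starts on track has the following properties.
\begin{itemize}
\item[(a)] $p^+=0$, $t^+\ge t+\kappa\sIn$, and $u-t$ changes by $O(\sIn/t+\sOut t^{1-2\alpha})$.
\item[(b)] $G-G^+=(1+o(1))\,\mu\,\sIn+O(\sOut t^{-2\alpha})$.
\item[(c)] If all $\cS_j\subseteq\cL$, then $G^+$ depends only on the rates of the $HK$ epochs, with skipped epochs counted at rate zero. It is strictly decreasing in each of these rates on $[0,1/2]^{HK}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:drift}.\end{IEEEproof}

By \eqref{eq:opt} and Lemma \ref{le:drift}, $\Delta_0\ge\kappa(1-\omega)/(2q)-o(1)$ as $t_0\to\infty$. Also, every model on track has loss at least $F(\bt^0)-o(1)$. For large $t_0$ we conclude that
\begin{equation}
\bt^n\text{ is on track}\quad\Longrightarrow\quad\Delta_n\ge(1-\epsilon)\Delta_0>0.
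\label{eq:gap}
\end{equation}

\section{Conclusion}
We have characterized when exact finite-horizon scheduling is guaranteed to minimize a convex federated loss with at least three clients and a fixed cap on the learning rate. Permanent lock-in can occur without any estimation error, and no finite lookahead excludes it when a channel is missing. A cap of order $n^{-1/2}$ does exclude it.

These are worst-case results for an ideal scheduler. They do not say how often lock-in occurs on real data, and they do not analyze the bound-based algorithm of \cite{han}. The case $U=2$, $C=1$, $KH\ge2$ remains open. So does the critical decay exponent in cases (II) and (III) of Lemma \ref{le:penalty}.

\appendices

\section{Proof of Consistency in Theorems \ref{th:channels} and \ref{th:decay}, and of Corollary \ref{co:bounded}}\label{app:conv}
In this appendix we normalize $\beta=1$, so all rates are at most $1$. We use the standard inequalities for a convex $1$-smooth function $f$~\cite[Thm.~2.1.5]{nesterov}:
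\begin{equation}
\tfrac12\|\nabla f(\bt')-\nabla f(\bt)\|^2\le f(\bt')-f(\bt)-\langle\nabla f(\bt),\bt'-\bt\rangle\le\tfrac12\|\bt'-\bt\|^2 .
\label{eq:std}
\end{equation}
Let $\bm g_n=\nabla F(\bt^n)$ and $d_n=\Delta_{n-1}-\Delta_n$. Idle plans are allowed, so $d_n\ge0$ and $\sum_nd_n<\infty$. Let $\eta_n$ be the largest rate used in frame $n$, and put
\[
s_n=\sum_{j\le n}\eta_j,\qquad T_n=\sum_{j\le n}\bar\eta_j,\qquad \Gamma=\max_iF_i(\bt^*).
\]

\begin{lemma}\label{le:descent}
Every run satisfies the following.
\begin{itemize}
\item[(a)] $\|\bt^n-\bt^*\|^2\le\|\bt^0-\bt^*\|^2+2HK\Gamma s_n$.
\item[(b)] $d_{n+1}\ge\frac12\min\{\bar\eta_{n+1}\|\bm g_n\|^2,\ \|\bm g_n\|^4/\rho^2\}$.
\item[(c)] If $C=U$, then $d_{n+1}\ge\frac12\bar\eta_{n+1}\|\bm g_n\|^2$.
\item[(d)] If $C=U-1$ and $K=H=1$, then $d_n+d_{n+1}\ge\frac14\eta_n\|\bm g_n\|^2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Nonnegativity and \eqref{eq:std} give $\|\nabla F_i\|^2\le2F_i$. By convexity, one epoch satisfies
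\[
\|\bt-\eta\nabla F_i(\bt)-\bt^*\|^2\le\|\bt-\bt^*\|^2-2\eta\big(F_i(\bt)-\Gamma\big)+2\eta^2F_i(\bt)\le\|\bt-\bt^*\|^2+2\eta\Gamma .
\]
Aggregation preserves this bound because the squared norm is convex.

(b) Since $\bm g_n$ is an average of the local gradients, some client has $\langle\nabla F_i(\bt^n),\bm g_n\rangle\ge\|\bm g_n\|^2$. One epoch of this client, followed by idle rounds, lowers $F$ by at least $\eta\|\bm g_n\|^2-\eta^2\rho^2/2$. Take $\eta=\min\{\bar\eta_{n+1},\|\bm g_n\|^2/\rho^2\}$.

(c) One epoch with all clients is a gradient step on $F$.

(d) Assume $\eta=\eta_n>0$, and let $\cS$ be the set scheduled in round $n$. Let $\bm f$ and $\bm f'$ be the gradients of $\sum_{i\in\cS}(w_i/w_\cS)F_i$ at $\bt^{n-1}$ and $\bt^n$. Then $\bt^n=\bt^{n-1}-\eta\bm f$. Smaller rates were allowed, so optimality gives $\langle\bm g_n,\bm f\rangle\ge0$.

Apply the left inequality of \eqref{eq:std} to the average loss of $\cS$, and convexity to the other losses. This gives
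\[
\tfrac12w_\cS\|\bm f'-\bm f\|^2\le F(\bt^{n-1})-F(\bt^n)-\eta\langle\bm g_n,\bm f\rangle\le d_n .
\]
Thus $\bm e=w_\cS(\bm f'-\bm f)$ satisfies $\|\bm e\|^2\le2d_n$.

In round $n+1$ the complement of $\cS$ may be scheduled with rate $(1-w_\cS)\eta/2\le\bar\eta_{n+1}$. The resulting model is
\[
\bt^n-\tfrac\eta2(\bm g_n-w_\cS\bm f')=\tfrac12\big[(1-w_\cS)\bt^n+w_\cS\bt^{n-1}\big]+\tfrac12\big[\bt^n-\eta(\bm g_n-\bm e)\big].
\]
At the first bracket, $F\le F(\bt^n)+d_n$ by convexity. At the second, \eqref{eq:std} and $\eta\le1$ give
\[
F\le F(\bt^n)-\tfrac\eta2\|\bm g_n\|^2+\tfrac\eta2\|\bm e\|^2\le F(\bt^n)-\tfrac\eta2\|\bm g_n\|^2+d_n .
\]
Averaging the two bounds yields $d_{n+1}\ge\frac\eta4\|\bm g_n\|^2-d_n$.
\end{IEEEproof}

Suppose now that $\Delta_n$ decreases to a positive limit. Convexity gives $\Delta_n\le\|\bm g_n\|\,\|\bt^n-\bt^*\|$.

If the run is bounded, then $\|\bm g_n\|\ge c$, and (b) gives $d_{n+1}\ge c\,\bar\eta_{n+1}$, which is not summable. This proves Corollary \ref{co:bounded}, because a convex function with a nonempty bounded set of minimizers has bounded level sets.

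The run is therefore unbounded, and (a) gives
\[
s_n\to\infty,\qquad\|\bm g_n\|^2\ge\frac c{1+s_n}\ge\frac c{1+T_n}.
\]
The series $\sum_n\eta_n/(1+s_n)$ and $\sum_n\bar\eta_{n+1}/(1+T_n)$ diverge, by comparison with $\log(1+s_n)$ and $\log(1+T_n)$. Each of the three cases now contradicts $\sum_nd_n<\infty$.
\begin{itemize}
\item If $C=U$, use (c).
\item If $C=U-1$ and $K=H=1$, use (d).
\item If $1/2\le a\le1$, then $\bar\eta_{n+1}(1+T_n)$ is bounded, so (b) gives $d_{n+1}\ge c\,\bar\eta_{n+1}/(1+T_n)$.
\end{itemize}
This proves all the consistency claims.

\section{Proof of Lemma \ref{le:penalty}}\label{app:penalty}
In cases (I) and (II) we choose numbers $b_i$, not all zero, with $\sum_ib_i=0$, and curvatures $\lambda_i\in\{1/2,1\}$. Put $c_i=b_i/(w_i\lambda_i)$. Let $Q_i(z)=\frac{\lambda_i}2(z-c_i)^2$ on $[\min_ic_i,\max_ic_i]$, continued by tangent lines outside.

This interval contains $0$ in its interior and is preserved by all actions. On it,
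\[
Q(z)-Q(0)=\tfrac12\Big(\sum_iw_i\lambda_i\Big)z^2\ge\tfrac14z^2 .
\]
For (b) it therefore suffices to show $|z^+|\ge c\,\eta$ whenever $\cS\not\subseteq\cL$. Write $b_\cS=\sum_{i\in\cS}b_i$.

\emph{Case (I).} Let all $\lambda_i=1$, and let $b_i=0$ on $\cL$. Give one client outside $\cL$ the value $b_i=-(U-|\cL|-1)$, and give the remaining clients the value $1$. An action changes $z$ to
\begin{equation}
z^+=z+\big(1-(1-\eta)^\tau\big)\big(b_\cS/w_\cS-z\big).
\label{eq:z}
\end{equation}
If $\cS\subseteq\cL$, then $b_\cS=0$, which proves (a). Otherwise $\cS$ contains some but not all of the clients outside $\cL$, because $C<U-|\cL|$. Then $b_\cS$ is a nonzero integer, so $|b_\cS/w_\cS|\ge1$. From $z=0$ we get $|z^+|\ge\eta$.

\emph{Case (II).} Let $\lambda_1=1/2$ and $\lambda_i=1$ for $i\ge2$. Define
\[
\sigma_\tau(\eta)=\sum_{l=0}^{\tau-1}(1-\eta)^l\in[1,K],\qquad r(\tau,\eta)=\frac{\sigma_\tau(\eta/2)}{\sigma_\tau(\eta)}\in[1,K].
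\]
Since $K\ge2$, we have $\bar r:=r(K,\bar\eta)>1$. Set
\[
b_1=1,\qquad b_2=-\bar r,\qquad b_3=\bar r-1-2K(U-3),\qquad b_i=2K\quad(i\ge4).
\]
From $z=0$, an action gives $z^+=\eta\,\sigma_\tau(\eta)\,\Xi/w_\cS$, where
\[
\Xi=r(\tau,\eta)\,\mathbf 1_{1\in\cS}-\bar r\,\mathbf 1_{2\in\cS}+b_{\cS\setminus\cL}.
\]
The action $(\{1,2\},K,\bar\eta)$ has $\Xi=0$, which proves (a).

The first two terms of $\Xi$ have a sum in $[-K,K]$. If $\cS\setminus\cL$ is a nonempty proper subset of $\{3,\dots,U\}$, then $|b_{\cS\setminus\cL}|\ge K+1$, so $|\Xi|\ge1$. If $\cS\setminus\cL=\{3,\dots,U\}$, then $\cS$ omits client $1$ or client $2$, so $\Xi$ is one of $\bar r-1$, $r+\bar r-1$ and $-1$. In all these cases $|z^+|\ge\min\{1,\bar r-1\}\,\eta$.

\emph{Case (III).} A plan can now undo a displacement in a later round, so we add a coordinate that records the attempt. Write $\bm z=(z,\xi,\zeta)$.

The \emph{reference plan} schedules client $1$ for $H-1$ rounds and then client $2$, always with $K$ epochs at rate $\bar\eta$. Consider it first for the scalar losses $\frac12(z-c_i)^2$, starting from $0$. Let $c_1=1$. Client $1$ moves $z$ to a positive value, and there is a unique $c_2<0$ for which client $2$ brings it back to $0$ in exactly $K$ epochs. Choose $c_3,\dots,c_U$ so that $\sum_iw_ic_i=0$.

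Apart from the first epoch of client $1$, every epoch of this plan starts at a positive value of $z$. Let $\mathcal Z$ be the finite set of these values, and put $\Pi(z)=\prod_{z'\in\mathcal Z}(1-z/z')$. Let $b_1=0$, $b_2=-(U-2)$ and $b_i=1$ for $i\ge3$. Define
\[
r_i(z,\xi)=\begin{cases}\xi^2+z^2\Pi(z)^2,&i\le2,\\ \xi^2+z^2,&i\ge3,\end{cases}
\qquad
\Upsilon_i(\bm z)=\frac{b_i}{w_i}\,\xi\,\Pi(z)+\zeta\,r_i(z,\xi).
\]
On the ball of radius $R=1+\max_i|c_i|$ about the origin, let
\begin{equation}
Q_i(\bm z)=1+\tfrac12\|\bm z-(c_i,0,0)\|^2-\epsilon_0\Upsilon_i(\bm z).
\label{eq:Q3}
\end{equation}
To extend $Q_i$ to $\mathbb R^3$, multiply $\Upsilon_i$ by a smooth cutoff that equals $1$ on this ball and vanishes outside radius $2R$. Also let the quadratic term grow linearly beyond distance $3R$ from its center, as in the Huber loss.

For small $\epsilon_0>0$, the cut-off perturbation has value, gradient and Hessian of norm at most $1/2$. Then $Q_i$ is nonnegative, convex, Lipschitz and $2$-smooth. The ball of radius $R$ is preserved by all actions, so \eqref{eq:Q3} applies throughout any plan. We have $\nabla Q(\bm0)=\bm0$, and $Q(\bm z)-Q(\bm0)\ge\frac14\|\bm z\|^2$ on the ball.

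At $(z,0,0)$, the gradient $\nabla\Upsilon_1$ vanishes for $z\in\mathcal Z\cup\{0\}$, and $\nabla\Upsilon_2$ vanishes for $z\in\mathcal Z$. The reference plan therefore follows its scalar trajectory, which proves (a).

We claim that any plan ending at $\bm0$ has $\sOut=0$. An epoch updates the last coordinate by
\[
\zeta\ \mapsto\ (1-\eta)\zeta+\eta\,\epsilon_0\,r_i(z,\xi).
\]
Thus $\zeta$ is never negative. Once it is positive in a local model, it is positive in all later global models. In a plan ending at $\bm0$, every epoch with $\eta>0$ must therefore start at a point with $\zeta=0$ and $r_i=0$.

Suppose such a plan has a round with $\eta>0$ whose set $\cS$ contains a client $i\ge3$. That round starts at the origin. It has $\tau=1$, since after one epoch client $i$ has $\xi\ne0$. So it ends at
\[
(z,\xi)=\frac\eta{w_\cS}\Big(\sum_{j\in\cS}w_jc_j,\ \epsilon_0b_\cS\Big).
\]
Because $|\cS|<U$, either $b_\cS\ne0$, or $\cS=\{2,\dots,U\}$ and $z=-\eta w_1/w_\cS<0$. In both cases the point is not the origin, and every $r_j$ is positive there. All later rounds must then be idle, so the plan does not end at $\bm0$. This contradiction proves the claim.

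We finish with the \L ojasiewicz inequality~\cite[Cor.~2.6.7]{bcr}: if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|f|\ge c|g|^k$ for some $c>0$ and some positive integer $k$.

For fixed sets and epoch numbers, $\|\bm z^+\|^2$ and $\sOut$ are polynomials in $(\eta_1,\dots,\eta_H)\in[0,\bar\eta]^H$. The claim therefore gives $\|\bm z^+\|^2\ge c\,\sOut^k$. There are finitely many choices of sets and epoch numbers, and $\sOut$ is bounded, so one pair $c>0$, $k\ge2$ works for all of them. This proves (b).

\section{Proof of Lemma \ref{le:drift}}\label{app:drift}
Let the starting point have coordinates $(u,t)$. Let $\mathcal B$ be the rectangle of points $(x,y)$ whose coordinates $(u',t')$ satisfy $|u'-u|\le t^\nu$ and $|t'-t|\le t^\nu$. Since $\nu<1$, on $\mathcal B$ we have $u',t'=t(1+o(1))$ and $|u'-t'|\le3t^\nu$. As $\alpha q=\gamma(q-1)$,
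\[
\varrho:=x^q/y^{q-1}=(u'/t')^{\alpha q}=1+o(1).
\]
Put $W=(1+x^q)/y^q=(\varrho/y)(1+O(t^{-\gamma}))$. Then
\begin{equation}
\begin{aligned}
\psi&=y\big[(1+W)^{1/q}-1\big]=\frac\varrho q\big(1+O(t^{-\gamma})\big),\\
\partial_x\psi&=\frac\varrho x(1+W)^{1/q-1}=\frac\varrho x\big(1+O(t^{-\gamma})\big),\\
\partial_y\psi&=(1+W)^{1/q-1}-1=-\frac{\alpha\varrho}{\gamma y}\big(1+O(t^{-\gamma})\big).
\end{aligned}
\label{eq:psi}
\end{equation}
Also $\phi=o(1)$, and
\begin{equation}
-\nabla\phi=\big(v_\alpha(x),v_\gamma(y)\big)=\big(\alpha x/u',\ \gamma y/t'\big).
\label{eq:phi}
\end{equation}
In particular $\psi\ge1/(2q)$ on $\mathcal B$. At $p=0$, the functions $\Phi$ and $\Psi$ thus have the values and planar gradients of $\phi$ and $\psi$, and their $p$-derivatives vanish. This proves the claims about $F$ and $G$.

\emph{General rounds.} By \eqref{eq:psi} and \eqref{eq:phi}, an epoch of any client that starts in $\mathcal B$ with $p=0$ keeps $p=0$ and does not decrease $y$. It changes $x$ and $y$ by relative amounts $O(\eta t^{-2\alpha})$, and hence changes $u'$ and $t'$ by $O(\eta t^{1-2\alpha})$.

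By \eqref{eq:nu}, $1-2\alpha<\nu$. All local and aggregated models of the plan therefore stay in $\mathcal B$. Both gradients have norm $O(t^{-\alpha})$ there, so a round changes $G$ by $O(\eta t^{-2\alpha})$. This gives the terms with $\sOut$ in (a) and (b).

\emph{Rounds with $\cS\subseteq\cL$.} All scheduled clients make the same updates of $(x,y)$, so aggregation has no effect on these coordinates. One epoch maps $t'$ to
\[
t'(1+\kappa\eta\gamma/t')^{1/\gamma}=t'+\kappa\eta+O(\eta^2/t),
\]
which is at least $t'+\kappa\eta$. The same expansion holds for $u'$. This completes (a).

Now take at most $HK$ consecutive epochs of this kind, with rates $\eta^{(l)}$ and iterates $x^{(l)}$, ending at $(x,y)$. We have $v_\alpha'=O(1/t)$, and $u'$ changes by $O(1)$ during these epochs. The chain rule gives
\[
\frac{\partial x}{\partial\eta^{(l)}}=\kappa v_\alpha(x^{(l-1)})\prod_{j>l}\big(1+\kappa\eta^{(j)}v_\alpha'(x^{(j-1)})\big)=\kappa v_\alpha(x)\big(1+O(1/t)\big).
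\]
The same formula holds for $y$ with $v_\gamma$. By \eqref{eq:psi} and \eqref{eq:phi}, at the end point
\begin{align*}
\frac{\partial\psi}{\partial\eta^{(l)}}&=\kappa\alpha\varrho\Big(\frac1{u'}-\frac1{t'}\Big)+O(t^{-1-\gamma})=O\big(t^{\nu-2}+t^{-1-\gamma}\big),\\
\frac{\partial\phi}{\partial\eta^{(l)}}&=-(1+o(1))\,\kappa\gamma^2t^{2\gamma-2}.
\end{align*}
The first derivative is $o(t^{2\gamma-2})$, because $\nu<2\gamma$ and $\gamma>1/3$. Hence $\partial G/\partial\eta^{(l)}=-(1+o(1))\mu$, which proves (c). Integrating from zero rates shows that each such round lowers $G$ by $(1+o(1))\mu\tau\eta$. This completes (b).

\section{Proof of Lock-In in Theorems \ref{th:channels} and \ref{th:decay}}\label{app:lock}
If $H=1$ and $C\le U-2$, use case (I) of Lemma \ref{le:penalty} with $\cL=\{1\}$. Here $k=2$, so every $a<1/2$ is allowed in \eqref{eq:exp}. The remaining negative cases of Theorem \ref{th:channels} are (II) and (III), with $a=0$.

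Take the instance \eqref{eq:inst} with $t_0$ large. We prove by induction that $\bt^n$ is on track, has $\bm z=\bm0$, and has
\[
t\ge t_0+\kappa\sum_{j\le n}\bar\eta_j .
\]
This holds for $n=0$. Assume it for $n$, and put $\eta=\bar\eta_{n+1}$. Then $t\ge1+\kappa\bar\eta n^{1-a}\ge\kappa\bar\eta(n+1)^{1-a}$, so $\eta\ge c\,t^{-a/(1-a)}$. By \eqref{eq:exp},
\[
t^{-2\alpha k/(k-1)}=o(\mu\eta).
\]
Lemma \ref{le:penalty}(b) and Lemma \ref{le:drift}(b) bound the gain of any plan:
\begin{align*}
F-F^+&\le(1+o(1))\mu\,\sIn+O(\sOut t^{-2\alpha})-c\,\sOut^k\\
&\le(1+o(1))\mu\,\sIn+O\big(t^{-2\alpha k/(k-1)}\big)\\
&=(1+o(1))\mu\,\sIn+o(\mu\eta).
\end{align*}
The second line follows by maximizing over $\sOut\ge0$.

The plan of Lemma \ref{le:penalty}(a) pays no penalty and gains $(1+o(1))\mu HK\eta$. A plan that schedules any client outside $\cL$ has $\sIn\le(H-1)K\eta$, so it is strictly worse.

Among the other plans, Lemma \ref{le:drift}(c) shows that $G^+$ is smallest exactly when all $HK$ epochs run at rate $\eta$. The value $Q(\bm z^+)$ is smallest exactly when $\bm z^+=\bm0$. The plan of Lemma \ref{le:penalty}(a) achieves both minima, so every optimal plan does.

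By Lemma \ref{le:drift}(a), such a plan increases $t$ by at least $\kappa\eta$, and hence increases $t^\nu$ by at least $c\,\eta t^{\nu-1}$. It changes $u-t$ by only $O(\eta/t)$. Since $\nu>0$, the model stays on track. This completes the induction, and \eqref{eq:gap} gives the bound on $\Delta_n$. Theorems \ref{th:channels} and \ref{th:decay} are proved.

\section{Proof of Theorem \ref{th:fair}}\label{app:fair}
Use case (I) of Lemma \ref{le:penalty}, for which $Q(z)=Q(0)+z^2/2$ at all reachable points. By Lemma \ref{le:drift}(b) there is a constant $M$ such that an action with $\cS\not\subseteq\cL$, taken on track, changes $G$ by at most $M\eta t^{-2\alpha}$.

Let $u_n,t_n,z_n$ be the coordinates after round $n$, and put
\[
\ell_n=t_0+\kappa\bar\eta\cdot\#\{j\le n:\cS_j\subseteq\cL\}.
\]
For $t_0\ge J+1$, condition \eqref{eq:freq} gives $\ell_n\ge\kappa\bar\eta(n+1)/J$. We prove by induction that
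\begin{equation}
\bt^n\text{ is on track},\qquad t_n\ge\ell_n,\qquad|z_n|\le16M\ell_n^{-2\alpha}.
\label{eq:inv}
\end{equation}
Take $t_0$ so large that the last bound is at most $1/2$. The case $n=0$ is clear. Assume \eqref{eq:inv} up to $n$, and write $z=z_n$, $z^+=z_{n+1}$ and $\eta=\eta_{n+1}$.

\emph{Suppose $\cS_{n+1}\subseteq\cL$.} Raising the rate strictly lowers $G^+$ by Lemma \ref{le:drift}(c), and does not raise $|z^+|$ by \eqref{eq:z}. Hence $\eta=\bar\eta$, so $t_{n+1}\ge\ell_{n+1}$ and $|z^+|\le(1-\bar\eta)|z|$. Since $(\ell_{n+1}/\ell_n)^{2\alpha}\le1+\bar\eta$, the bound on $z$ is preserved.

\emph{Suppose $\cS_{n+1}\not\subseteq\cL$.} Then $\ell_{n+1}=\ell_n\le t_{n+1}$. By \eqref{eq:z} and $|z|\le1/2$, we have $\eta\le2|z^+-z|$. Put $E=Mt_n^{-2\alpha}$. If $|z^+|\le|z|$, the bound on $z$ is preserved. Otherwise there are two possibilities.
\begin{itemize}
\item If $zz^+\ge0$, compare $\eta$ with the rate $0$. This gives $\frac12(|z^+|^2-|z|^2)\le E\eta\le2E(|z^+|-|z|)$, so $|z^+|\le4E$.
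\item If $zz^+<0$, compare $\eta$ with the smaller rate at which \eqref{eq:z} vanishes. This gives $\frac12|z^+|^2\le2E\eta\le8E|z^+|$, so $|z^+|\le16E$.
\end{itemize}
Thus the bound on $z$ is again preserved, and it follows that $\eta=O(\ell_n^{-2\alpha})$.

It remains to check that the model stays on track. By Lemma \ref{le:drift}(a), a round $j+1\le n+1$ of either kind changes $u-t$ by $O(t_j^{1-2\alpha}\ell_j^{-2\alpha})$. The sequence $t_j$ is nondecreasing, and $t_j\ge\ell_j\ge c\,(j+1)$. Hence
\[
|u_{n+1}-t_{n+1}|=O\Big(t_n^{1-2\alpha}\sum_{j=0}^n(j+1)^{-2\alpha}\Big)=O\big(t_n^{2-4\alpha}\big).
\]
By \eqref{eq:nu}, this is at most $t_{n+1}^\nu$ when $t_0$ is large. So \eqref{eq:inv} holds for all $n$, and \eqref{eq:gap} proves Theorem \ref{th:fair}.

\end{document}
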